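\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\sep}{\mathrm{(SEP)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Classification with bounded communication\\ in Banach spaces and concept classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players each hold one class of a training set. We determine when they can separate the classes by disclosing a number of points that does not depend on the size of the data. There is a single obstruction, which we call an alternating tree, and it is exact for each number of messages. In every Banach space this identifies the critical distance above which $r$ bounded messages suffice. For every concept class it characterises constant communication and gives a gap: the cost of learning $n$ examples is either bounded or at least of order $\log n/\log\log n$. Furthermore, the robust SVM can be solved to every accuracy with bounded communication if and only if the alternating averages of bounded martingales tend uniformly to zero. This condition is strictly stronger than statistical learnability.
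\end{abstract}

\section{Introduction}

Training a hard margin support vector machine (SVM) amounts to finding the nearest points of two convex hulls \cite{BB}. Sbihi and Couellan \cite{SC} extended this duality to uncertain data in Banach spaces. In reflexive smooth spaces they also identified the nearest pairs with the Nash equilibria of a game in which each player owns one class. Their motivation was that the players might then separate the classes without pooling their data. This raises the question of when an equilibrium, or any correct classifier, can be reached while only a bounded part of the data is disclosed.

Some sufficient conditions are known. A finite online mistake bound is one, and classes such as boxes are also easy \cite{BBFM}. For a class of VC dimension $d$, boosting learns $n$ examples by transmitting $O(d\log n)$ of them \cite{BBFM,DPSV}. Kane, Livni, Moran and Yehudayoff \cite{KLMY} formalised the model and characterised the classes that are properly learnable with polylogarithmic communication. They observed that thresholds need $O(1)$ examples, and proved that half-planes need $\tilde\Omega(\log n)$. Bit complexities in $\R^d$ are studied in \cite{BKMS}. In Banach spaces, statistical learnability with a margin is governed by copies of $\ell_1^n$ \cite{MS,ALMW}. To our knowledge, no characterisation of bounded interactive communication was available, either for concept classes or for Banach spaces.

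The main contribution of this study is such a characterisation. Sections \ref{sec:pb} and \ref{sec:mm} give the model and two minimax lemmas. Section \ref{sec:up} builds a protocol from the absence of an alternating tree. Section \ref{sec:low} proves the converse and deduces the exact criteria for concept classes (Theorem \ref{thm:class}) and for Banach spaces (Theorem \ref{thm:banach}). Section \ref{sec:mart} returns to the game of \cite{SC} and describes by a martingale condition the spaces in which it can be solved (Theorem \ref{thm:mart}). Finally, Section \ref{sec:type} shows that nontrivial type is not enough.

Several tools are borrowed. Passing from martingale inequalities to pathwise ones by minimax is familiar in online learning \cite{RS,FRS}, and martingales describe alternating disclosures in \cite{AH}. The move of a player combines defensive forecasting \cite{VTS} with the primal and dual sampling of \cite{MY}. The trees abstract the recursive half-plane instances of \cite{KLMY}, and the lower bound is a round elimination argument \cite{MNSW,SV}. The main new steps are Lemmas \ref{lem:key} and \ref{lem:ramsey}, which produce the trees.

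\section{Problem statement}\label{sec:pb}

Let $V$ be a set and $H$ a nonempty family of functions $V\to[-1,1]$. A pair $(S_1,S_2)$ of subsets of $V$ is \emph{separable} if some $h\in H$ equals $1$ on $S_1$ and $-1$ on $S_2$. We have two cases in mind.
\begin{itemize}
\item $H\subset\{-1,1\}^V$ is a \emph{concept class}.
\item $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, $V=B$, and for $\gamma>0$
\[
H_\gamma=\Big\{x\mapsto\psi\big(\tfrac2\gamma(\ip{x}{w}-c)\big):\ w\in B^*,\ |c|\le1\Big\},\qquad \psi(s)=\max(-1,\min(1,s)).
\]
By the Hahn--Banach theorem, two nonempty sets are separable by $H_\gamma$ exactly when $\Delta:=\mathrm{dist}(\co\,S_1,\co\,S_2)\ge\gamma$.
\end{itemize}

Player $j$ holds $S_j$. In a \emph{protocol with $r\ge2$ messages and size $L$}, the players speak alternately, starting with player 1. A message is a function of the sender's set and of the earlier messages. As in \cite{KLMY}, it consists of at most $L$ items, each a bit or a point of the sender's set. The output is a function of the transcript. Both $r$ and $L$ are finite and independent of the input. Local computation is not restricted.

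For finite sets $S_1,S_2\subset V$ we consider the task
\[
\sep\qquad
\begin{array}{l}
\text{output a classifier }V\to\{-1,1\}\text{ equal to $1$ on $S_1$ and $-1$ on $S_2$,}\\
\text{or reject; rejection is allowed only if $(S_1,S_2)$ is not separable.}
\end{array}
\]
A protocol that is only required to work on separable inputs can be made to solve $\sep$ by adding two one-bit messages that check its output. An empty set can be announced and answered by a constant classifier, so in constructing protocols we assume both sets nonempty.

Write $[m]=\{1,\dots,m\}$ and $\sigma_t=(-1)^{t+1}$. For words $u,v$ over $[m]$, let $u\wedge v$ be their longest common prefix and $|u\wedge v|$ its length. For $r,m\ge2$, an \emph{alternating $(r,m)$-tree} in $H$ is a family $x_u\in V$, $h_u\in H$, indexed by $u\in[m]^{r-1}$, such that
\begin{equation}\label{eq:tree}
h_u(x_v)=(-1)^{|u\wedge v|}\qquad\text{for all }u,v\in[m]^{r-1},
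\end{equation}
including $u=v$. The tree is \emph{$\eta$-approximate} if we only require $(-1)^{|u\wedge v|}h_u(x_v)>1-\eta$. For a Banach space we set, with $\sup\emptyset=0$,
\[
\tau_r(X)=\sup\{\gamma>0:\ H_\gamma\text{ contains an $(r,m)$-tree for every }m\}\in[0,2].
\]

Throughout, the $\varepsilon_j$ are independent uniform signs. A space has type $q\in(1,2]$ with constant $T\ge1$ if $\E\|\sum\varepsilon_jx_j\|\le T(\sum\|x_j\|^q)^{1/q}$. We use the following dichotomy of Pisier (see \cite{P}): either $X$ contains $(1+\eta)$-isomorphic copies of $\ell_1^n$ for all $n$ and $\eta>0$, or both $X$ and $X^*$ have some type $q>1$.

\section{A minimax detour}\label{sec:mm}

We recall a standard form of the minimax theorem. Compact convex sets are taken nonempty and in Hausdorff locally convex spaces.

\begin{lemma}\label{lem:fan}
Let $\mathcal A$ be a family of continuous affine functions on a compact convex set $\Gamma$. If every finite convex combination of members of $\mathcal A$ is nonnegative somewhere, then all members of $\mathcal A$ are nonnegative at a common point.
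\end{lemma}
\begin{proof}
By compactness we may suppose $\mathcal A$ finite. The image of $\Gamma$ in $\R^{\mathcal A}$ is compact and convex. If it missed $\R_+^{\mathcal A}$, strict separation would give a convex combination that is negative everywhere.
\end{proof}

The next lemma describes one move. The player is tested by functions that depend, in an arbitrary way, on the points that the player chooses.

\begin{lemma}\label{lem:move}
Let $C$ be compact and convex, let $D\subset C$, and let $G$ be a set of continuous affine functions $C\to[-1,1]$. Let $k\ge1$ and $\rho\ge k^{-1/2}$, and assume:
\begin{enumerate}
\item[(a)] for every $c\in C$ there is $x\in D$ with $\sup_{g\in G}|g(x)-g(c)|<3\rho$;
\item[(b)] $\E\sup_{c\in C}|\sum_{j=1}^k\varepsilon_jg_j(c)|\le k\rho$ for all $g_1,\dots,g_k\in G$.
\end{enumerate}
Then for any maps $x\mapsto g^j_x$ from $D$ to $G$, $j\in[k]$, there are $x^1,\dots,x^k\in D$ such that
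\begin{equation}\label{eq:move}
\frac1k\sum_{j=1}^k\big(g^j_{x^j}(x^j)-g^j_{x^j}(c)\big)\le6\rho\qquad\text{for all }c\in C.
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$. By (a), the functions $c\mapsto g_x^j(x)-g_x^j(c)-3\rho$, $x\in D$, are not all nonnegative at any point. Lemma \ref{lem:fan} gives a random $x^j\in D$, with finitely many values, such that $\E[g^j_{x^j}(x^j)-g^j_{x^j}(c)]<3\rho$ for all $c$.

Take the $x^j$ independent. The expected deviation of $\frac1k\sum_j g^j_{x^j}(x^j)$ from its mean is at most $k^{-1/2}$. By symmetrisation and (b), the expected uniform deviation of the function $\frac1k\sum_jg^j_{x^j}$ from its mean is at most $2\rho$. So the supremum over $c$ of the left side of (\ref{eq:move}) has expectation at most $6\rho$.
\end{proof}

\section{A distributed Representer theorem}\label{sec:up}

We show that, in the absence of a tree, a correct classifier is determined by boundedly many points, which the players can find. Let $\rho_k(H)$ be the largest of the three numbers
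\[
k^{-1/2},\qquad \sup_{z_j\in V}\E\sup_{h\in H}\Big|\frac1k\sum_{j=1}^k\varepsilon_jh(z_j)\Big|,\qquad
\sup_{h_j\in H}\E\sup_{z\in V}\Big|\frac1k\sum_{j=1}^k\varepsilon_jh_j(z)\Big|.
\]

\begin{theorem}\label{thm:up}
Suppose that $H$ contains no $\eta$-approximate $(r,m)$-tree. Put $N=m^{r-1}$ and $\theta=\eta/N^2$. If $6r\rho_k(H)<\theta$, then $\sep$ has a protocol with $r$ messages and size $k^2$.
\end{theorem}

Let $P(V)$ be the set of finitely supported probabilities on $V$. Write $h(\mu)=\int h\,d\mu$ and $\|\mu-\nu\|_H=\sup_{h\in H}|h(\mu)-h(\nu)|$. A \emph{play} is a sequence $\mu=(\mu_1,\dots,\mu_r)\in P(V)^r$. It is separable if some $h\in H$ has $h(\mu_t)=\sigma_t$ for all $t$. The proof rests on the fact that a separable play cannot be a sequence of accurate forecasts of a single point.

\begin{lemma}\label{lem:key}
Suppose that $H$ contains no $\eta$-approximate $(r,m)$-tree. Let $(\mu,z)$ be a random pair with finitely many values, where $\mu$ is a separable play and $z\in V$. Let $\nu_t$ be the conditional law of $z$ given $\mu_1,\dots,\mu_t$. Then
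\[
\sum_{t=1}^r\E\|\mu_t-\nu_t\|_H\ge\theta .
\]
\end{lemma}
\begin{proof}
We generate the play along a tree. Attach a copy of $\mu_1$ to the empty word. For $t=2,\dots,r$, attach to each word of length $t-1$ a measure drawn from the conditional law of $\mu_t$ given the measures attached to its proper prefixes. At each leaf $u\in[m]^{r-1}$ this defines a play $\mu^u$, and we draw $z_u$ from the conditional law of $z$ given $\mu=\mu^u$. Every draw uses fresh randomness. Each $(\mu^u,z_u)$ is then a copy of $(\mu,z)$. Choose, as a function of $\mu^u$, some $h_u\in H$ with $h_u(\mu^u_t)=\sigma_t$ for all $t$.

Let $|u\wedge v|=t-1$. The plays $\mu^u$ and $\mu^v$ share their first $t$ terms, and the conditional law of $z_v$ given $\mu^u$ is $\nu_t$ evaluated at these terms. This includes the case $u=v$, $t=r$. Therefore
\[
\E\big[1-\sigma_th_u(z_v)\big]=\E\big[\sigma_t\big(h_u(\mu_t^u)-h_u(z_v)\big)\big]\le\E\|\mu_t-\nu_t\|_H .
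\]
If the conclusion failed, the $N^2$ nonnegative variables $1-(-1)^{|u\wedge v|}h_u(z_v)$ would have a sum with expectation less than $\eta$. For some outcome all of them would be less than $\eta$, and $(z_u,h_u)$ would be an $\eta$-approximate tree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $G$ be the closed convex hull of $H\cup(-H)$ in the compact product space $[-1,1]^V$. We claim that one can assign $g[\mu_1,\dots,\mu_t]\in G$ to every sequence in $P(V)$ of length $t\in[r]$ so that
\begin{equation}\label{eq:path}
\sum_{t=1}^r\Big(g[\mu_1,\dots,\mu_t](\mu_t)-g[\mu_1,\dots,\mu_t](z)\Big)\ge\theta
\end{equation}
for every separable play $\mu$ and every $z\in V$.

The assignments form a product of copies of $G$, which is compact and convex. The left side of (\ref{eq:path}) is a continuous affine function of the assignment. A convex combination of these functions is the expectation over a random pair $(\mu,z)$ as in Lemma \ref{lem:key}, and equals $\sum_t\E\,g[\mu_1,\dots,\mu_t](\mu_t-\nu_t)$. Since $\nu_t$ is a function of $\mu_1,\dots,\mu_t$, a suitable assignment makes this $\sum_t\E\|\mu_t-\nu_t\|_H\ge\theta$. The claim follows from Lemma \ref{lem:fan}. The players fix such an assignment before seeing their data.

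They now build $k$ plays $\mu^1,\dots,\mu^k$ in parallel. Let $S$ be the set of the sender of message $t$. The sender applies Lemma \ref{lem:move} with $C=P(S)$, with $D$ the set of empirical measures of $k$ points of $S$, with $\rho=\rho_k(H)$, and with the maps $x\mapsto g[\mu^j_1,\dots,\mu^j_{t-1},x]$. Condition (a) holds because, by symmetrisation, the empirical measure of $k$ independent draws from $c$ is at expected $\|\cdot\|_H$-distance at most $2\rho$ from $c$. Condition (b) holds for $g_j\in H$. It passes to $G$ because, $S$ being finite, its left side is continuous, convex and even in each $g_j$.

The sender transmits the resulting measures $\mu_t^1,\dots,\mu_t^k$ as $k^2$ points. With $g_t^j=g[\mu_1^j,\dots,\mu_t^j]$, the function
\[
A_t(z)=\frac1k\sum_{j=1}^k\big(g_t^j(\mu_t^j)-g_t^j(z)\big)-6\rho
\]
is determined by the transcript and is nonpositive on $S$.

If one of the plays is not separable, neither is $(S_1,S_2)$, and the protocol rejects. Otherwise (\ref{eq:path}) gives $\sum_tA_t\ge\theta-6r\rho>0$ on all of $V$. Put $A=\sum_{t\text{ odd}}A_t$. Then $A\le0$ on $S_1$. On $S_2$ the even terms are nonpositive, so $A>0$. The classifier that equals $1$ exactly where $A\le0$ is correct.
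\end{proof}

\section{Trees and communication}\label{sec:low}

The converse holds with the same number of messages.

\begin{proposition}\label{prop:low}
If $H$ contains an $(r,m)$-tree with $m\ge3$, then every protocol for $\sep$ with $r$ messages has size
\[
L\ge\frac{m}{36\,r^3\log_2m}.
\]
This holds already for subsets of the tree, and also for protocols that use shared randomness and err with probability at most $1/3$.
\end{proposition}
\begin{proof}
Consider the words over $[m]$ of length at most $r-1$. Player 2 owns those of even length and player 1 those of odd length. Each leaf carries a bit and each other word carries a pointer in $[m]$. These labels are independent and uniform, and only their owner sees them. Let $u$ be the leaf reached by following the pointers from the root.

Call a leaf $v$ admissible for a player if it follows the pointer at each of its proper prefixes that this player owns and, in case this player owns the leaves, its bit is $1$. Let $S_j$ consist of the $x_v$ with $v$ admissible for player $j$. If the bit of $u$ is $1$, then $x_u\in S_1\cap S_2$ and the protocol must reject. If it is $0$ and $v$ is admissible for a player, then that player does not own $u\wedge v$. By (\ref{eq:tree}), $h_u$ then separates $S_1$ from $S_2$, and the protocol must not reject. Thus the transcript reveals the bit of $u$. Each message takes at most $(m^{r-1}+3)^L\le2^b$ values, where $b=Lr\log_2m$.

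We show by induction on $r\ge1$ that a transcript of $r$ such messages, begun by the player who does not own the root, predicts this bit with probability at most
\[
\tfrac12+(r-1)\sqrt{b/m}.
\]
By averaging it suffices to treat deterministic protocols. For $r=1$ the only message is independent of the bit. For $r\ge2$, the input of the first speaker consists of independent parts $a_1,\dots,a_m$, one for each subtree of the root. The first message $M$ therefore satisfies $\sum_iI(a_i;M)\le b$, where $I$ denotes mutual information in bits. By Pinsker's inequality and concavity, the total variation distance between the law of $a_i$ given $M$ and the uniform law is at most $\sqrt{b/m}$ on average over $i$ and $M$.

Fix the pointer $i$ of the root and the value of $M$. The remaining messages define a randomised protocol for the $i$-th subtree. Indeed, the first speaker can sample the other $a_j$ from their law given $a_i$ and $M$ (arbitrarily if this law is undefined), and the other player can sample the missing labels uniformly. This protocol has $r-1$ messages and is begun by the player who does not own the root of the subtree. The induction hypothesis bounds its success on uniform inputs. Its success on the actual conditional inputs is larger by at most the total variation distance above. Averaging completes the induction.

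Success probability $2/3$ therefore forces $b\ge m/(36r^2)$.
\end{proof}

We can now state the criterion for concept classes.

\begin{theorem}\label{thm:class}
Let $H$ be a concept class and $r\ge2$. Then $\sep$ has a protocol with $r$ messages if and only if, for some $m$, $H$ contains no $(r,m)$-tree. In that case size $O(r^4m^{10(r-1)})$ suffices, with a universal constant.
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{prop:low}. Suppose that there is no $(r,m)$-tree. As $H$ takes values in $\{-1,1\}$, there is no $1$-approximate one. The VC dimensions of $H$ and of its dual class are less than $N=m^{r-1}$, since otherwise every $N\times N$ sign pattern would occur. The Rademacher averages of a class of VC dimension at most $N$ are $O(\sqrt{N/k})$ \cite[Section 8.3]{V}, so $\rho_k(H)=O(\sqrt{N/k})$. Theorem \ref{thm:up} applies with $\eta=1$ and $k=O(r^2N^5)$.
\end{proof}

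For fixed $r$, the optimal size and the largest branching $m$ of a tree are thus polynomially related.

The criterion also settles the general model of \cite{KLMY}. There, at most $n$ examples labelled by a member of $H$ are split arbitrarily between the players, and the transcript determines who sends the next item. Let $\mathrm{cc}_H(n)$ be the least worst-case number of items needed to output a classifier consistent with all the examples.

\begin{corollary}\label{cor:gap}
If a concept class $H$ omits the $(r,m)$-tree for some $r$ and $m$, then $\mathrm{cc}_H(n)=O(1)$. Otherwise $\mathrm{cc}_H(n)=\Omega(\log n/\log\log n)$.
\end{corollary}
\begin{proof}
In the first case, let $f_{ij}$ be the classifier given by Theorem \ref{thm:class} for the positive examples of player $i$ and the negative examples of player $j$. When $i=j$, that player simulates both roles and sends the transcript. Then $\max_i\min_jf_{ij}$ is consistent.

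In the second case, give the positive examples to player 1 and the negative ones to player 2. Stop an optimal protocol after $\mathrm{cc}_H(n)$ items, rejecting if it has no output, and let both players check the output. This solves $\sep$ for $|S_1|+|S_2|\le n$ with $r=\mathrm{cc}_H(n)+4$ messages and size $r$. For $m=r^{10}$ the bound of Proposition \ref{prop:low} exceeds $r$. Hence $n<2m^{r-1}\le 2r^{10r}$.
\end{proof}

For classes of finite VC dimension, boosting shows that the second bound is optimal up to factors polynomial in $\log\log n$.

\begin{remark}\label{rem:xor}
A rectangle in the plane is learnable with $O(1)$ examples. In contrast, the depth two decision trees $h_a(x)=\mathrm{sign}((x_1-a_1)(x_2-a_2))$ contain all alternating trees. Map a word of $[m]^r$ to the pair of its ranks in two orders: the lexicographic order, and the lexicographic order with the alphabet reversed in even positions. The orders agree on distinct words $u,v$ exactly when $|u\wedge v|$ is even. For $u\in[m]^{r-1}$, let $x_u$ and $a_u$ be the images of the words $u1$ and $u2$. Then $h_{a_u}(x_v)=(-1)^{|u\wedge v|}$.
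\end{remark}

For Banach spaces the criterion is a sharp threshold, with no assumption on the space.

\begin{theorem}\label{thm:banach}
Let $X$ be a Banach space and $r\ge2$. The task $\sep$ for $H_\gamma$ has a protocol with $r$ messages if $\gamma>\tau_r(X)$, and has none if $\gamma<\tau_r(X)$.
\end{theorem}
\begin{proof}
The second assertion follows from Proposition \ref{prop:low}. For the first we may assume $\gamma\le2$, since otherwise every pair of nonempty sets can be rejected. Thus $\tau_r(X)<2$.

Two disjoint nonempty subsets of the basis of $\ell_1^n$ have convex hulls at distance $2$. So if $X$ contained almost isometric copies of all the $\ell_1^n$, we would have $\tau_r(X)=2$. Consequently $X$ and $X^*$ have some type $q>1$ with a constant $T$. The contraction principle \cite[Theorem 4.12]{LT}, applied to $\psi$, bounds both Rademacher averages in $\rho_k(H_\gamma)$ by $\frac4\gamma(Tk^{1/q-1}+k^{-1/2})$. Hence $\rho_k(H_\gamma)\to0$.

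Choose $\eta>0$ with $(1-\eta)\gamma>\tau_r(X)$. An $\eta$-approximate tree in $H_\gamma$ gives an exact tree in $H_{(1-\eta)\gamma}$, so for some $m$ there is none. Theorem \ref{thm:up} applies.
\end{proof}

\section{Martingale interpretation of the nearest point game}\label{sec:mart}

The classifier of Theorem \ref{thm:banach} need not be a hyperplane. We now ask for the robust SVM itself. Let $S_1,S_2\subset B$ be nonempty and weakly compact, for instance the unions of the uncertainty sets of the two classes in \cite{SC}. An \emph{$\epsilon$-solution} is a triple $a\in\co\,S_1$, $b\in\co\,S_2$, $w\in B^*$ such that
\[
\|a-b\|\le\epsilon+\inf_{x\in S_1,\,y\in S_2}\ip{x-y}{w}.
\]
The infimum is at most $\Delta$, so $\|a-b\|\le\Delta+\epsilon$. For $x\in S_1$ we have $\ip{x-b}{w}\ge\|a-b\|-\epsilon$, and hence $\ip{x-\frac{a+b}2}{w}\ge\Delta/2-\epsilon$. The symmetric bound holds on $S_2$. Thus, if $\epsilon<\Delta/2$, the hyperplane through the midpoint separates the classes with a margin within $\epsilon$ of the equilibrium payoff $\Delta/2$ of \cite{SC}.

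All martingales below are defined on finite probability spaces. Put
\[
\alpha(X)=\inf_{n\ge1}\ \sup_f\ \E\Big\|\frac1n\sum_{i=1}^n(f_{2i-1}-f_{2i})\Big\|,
\]
where $f=(f_1,\dots,f_{2n})$ ranges over the martingales with values in $B$.

\begin{theorem}\label{thm:mart}
Every Banach space $X$ satisfies
\begin{equation}\label{eq:alpha}
\tfrac12\alpha(X)\le\inf_r\tau_r(X)\le\alpha(X),
\end{equation}
and the following assertions are equivalent.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, some protocol outputs an $\epsilon$-solution for all nonempty weakly compact $S_1,S_2\subset B$.
\item[(ii)] For every $\gamma>0$, some protocol outputs a correct classifier, of any form, for all finite $S_1,S_2\subset B$ with $\Delta\ge\gamma$.
\item[(iii)] $\inf_r\tau_r(X)=0$.
\item[(iv)] $\alpha(X)=0$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Call $\lambda\in\R_+^r$ a \emph{weight} if its odd and its even coordinates both sum to $1$. Let $\kappa(\lambda)$ be the supremum of $\E\|\sum_t\sigma_t\lambda_tf_t\|$ over $B$-valued martingales.

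\begin{lemma}\label{lem:svm}
Let $X$ and $X^*$ have type $q$ with constant $T$, let $\lambda\in\R^r_+$ be a weight and let $k\ge1$. A protocol with $r$ messages and size $k^2$ outputs an $\epsilon$-solution with $\epsilon=\kappa(\lambda)+12Tk^{1/q-1}$.
\end{lemma}
\begin{proof}
We first find maps $g_t:B^t\to B^*$ and $W:B^r\to B^*$ such that, for all $x\in B^r$ and $y_1,y_2\in B$,
\begin{equation}\label{eq:lin}
\Big\|\sum_t\sigma_t\lambda_tx_t\Big\|\le\kappa(\lambda)+\ip{y_1-y_2}{W(x)}+\sum_t\lambda_t\ip{x_t-c_t}{g_t(x_1,\dots,x_t)},
\end{equation}
where $c_t=y_1$ for odd $t$ and $c_t=y_2$ for even $t$. The maps range over a product of weak$^*$ compact balls. By Lemma \ref{lem:fan}, it suffices to satisfy (\ref{eq:lin}) in expectation for each random $(x,y_1,y_2)$ with finitely many values.

Let $\E_t$ denote conditioning on $x_1,\dots,x_t$. With norming functionals, the right side has expectation
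\[
\kappa(\lambda)+\E\|\E_r(y_1-y_2)\|+\sum_t\lambda_t\E\|x_t-\E_tc_t\|.
\]
This dominates the expectation of the left side, term by term, because $\sum_t\lambda_t=2$ and
\[
\sum_t\sigma_t\lambda_tx_t=\sum_t\sigma_t\lambda_t\E_t\frac{y_1+y_2}2+\sum_t\lambda_t\E_t\frac{y_1-y_2}2+\sum_t\sigma_t\lambda_t(x_t-\E_tc_t).
\]

The players build $k$ sequences $x^1,\dots,x^k\in B^r$ in parallel. At message $t$, let $C$ be the closed convex hull of the sender's set $S$. It is weakly compact by Krein's theorem. Let $D$ be the set of averages of $k$ points of $S$, let $G=B^*$ and let $\rho=Tk^{1/q-1}$. By sampling and symmetrisation, every point of $\co\,S$ is within $2\rho$ of $D$, which gives (a) in Lemma \ref{lem:move}. Condition (b) follows from the type of $X^*$. The sender applies that lemma to the maps $x\mapsto g_t(x^j_1,\dots,x^j_{t-1},x)$ and transmits $x^1_t,\dots,x^k_t$.

The output is
\[
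a=\frac1k\sum_j\sum_{t\text{ odd}}\lambda_tx_t^j,\qquad b=\frac1k\sum_j\sum_{t\text{ even}}\lambda_tx_t^j,\qquad w=\frac1k\sum_jW(x^j).
\]
Averaging (\ref{eq:lin}) over $j$ gives $\|a-b\|\le\kappa(\lambda)+\ip{y_1-y_2}{w}+12\rho$ for all $y_1\in S_1$, $y_2\in S_2$.
\end{proof}

Branching a martingale gives a tree that alternates only on average. The second lemma extracts one whose individual entries are controlled.

\begin{lemma}\label{lem:ramsey}
Let $0<3\eta<\gamma<\alpha(X)$. Let $\mathcal T$ be a finite rooted tree in which every internal node has a left child, a right child and a sign. There are reals $a_\pm,b_\pm$ with
\[
(a_++b_+)-(a_-+b_-)\ge2\gamma-6\eta,
\]
and elements $x_u\in B$, $w_u\in B^*$ indexed by the leaves, with the following property. If $u$ is to the left of $v$ and their last common ancestor has sign $s$, then
\[
|\ip{x_u}{w_v}-a_s|\le2\eta,\qquad|\ip{x_v}{w_u}-b_s|\le2\eta .
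\]
\end{lemma}
\begin{proof}
Partition $[-1,1]^2$ into $M$ square cells of side at most $\eta$, and fix a point $(a_Q,b_Q)$ in each cell $Q$. Let $d$ be the number of nodes of $\mathcal T$ and put $\beta=\eta/(2M^2)$. Choose an integer $J$ and a real $\xi>0$ with
\begin{equation}\label{eq:param}
d^2/J\le\beta^d/2,\qquad d\xi+d^2\xi^2/\eta^2<\beta^d/2 .
\end{equation}

\emph{Step 1: two martingales.} For every $n$ there are martingales $f_t\in B$ and $f_t^*\in B^*$, $t\le2n$, for a common filtration $(\F_t)$ on a finite space $\Omega$, such that $\varphi_t=\E\ip{f_t}{f^*_t}$ satisfies
\[
\varphi_{2i-1}-\varphi_{2i}>\gamma\qquad(i\in[n]).
\]
Indeed, take $\gamma<\gamma'<\alpha(X)$ and a martingale with $\E\|\sum_{i\le n'}(f_{2i-1}-f_{2i})\|>n'\gamma'$. Let $f^*$ be a pointwise norming functional of this sum and put $f_t^*=\E[f^*\mid\F_t]$. The differences $\varphi_{2i-1}-\varphi_{2i}$ are at most $2$ and their sum exceeds $n'\gamma'$. So at least $n'(\gamma'-\gamma)/2$ of them exceed $\gamma$. Take $n'$ large and keep $n$ such pairs of times. We may assume that the points of $\Omega$ are the atoms of $\F_{2n}$.

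\emph{Step 2: stabilisation.} Put $i^+=2i-1$ and $i^-=2i$. For $i\in[n]$ and a sign $s$, draw an atom of $\F_{i^s}$ and then two conditionally independent points $\omega,\omega'$ in it. For $i<j<k$ define
\[
Z^s_{ijk}(\omega,\omega')=\big(\ip{f_{2j}(\omega)}{f^*_{2k}(\omega')},\ \ip{f_{2k}(\omega')}{f^*_{2j}(\omega)}\big)\in[-1,1]^2 .
\]
Both coordinates have mean $\varphi_{i^s}$. If $j\le j'$ and $k\le k'$, then by bilinearity $Z^s_{ijk}$ is the conditional expectation of $Z^s_{ij'k'}$ given the $\F_{2j}$-atom of $\omega$ and the $\F_{2k}$-atom of $\omega'$. For $l<i$ let
\[
p^{s,Q}_{lijk}=\PP(Z^s_{ijk}\in Q\mid\F_{2l}).
\]
This is a function on $\Omega$, and a martingale in $l$.

Colour each quadruple $l<i<j<k$ by the integer parts of $\xi^{-2}\E|Z^s_{ijk}|^2$ and $\xi^{-2}\E(p^{s,Q}_{lijk})^2$, for all $s$ and $Q$, where $|\cdot|$ is the Euclidean norm. The number of colours does not depend on $n$. For $n$ large, Ramsey's theorem gives a monochromatic set
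\[
I=\{l_0<i_1<j_1<k_1<\dots<i_J<j_J<k_J\}.
\]
Conditional expectations are orthogonal projections. So for indices in $I$ ordered as above,
\begin{equation}\label{eq:stab}
\E|Z^s_{ij'k'}-Z^s_{ijk}|^2\le\xi^2,\qquad \E|p^{s,Q}_{lijk}-p^{s,Q}_{l_0ijk}|\le\xi\qquad(i>l_0).
\end{equation}

\emph{Step 3: choice of two cells.} For $e\in[J]$ write $p_e^{s,Q}=p^{s,Q}_{l_0i_ej_ek_e}$. The numbers $\E[p_e^{+,Q}p_e^{-,Q'}]$ form a probability on pairs of cells. Under it, the quantity $\frac12(a_Q+b_Q-a_{Q'}-b_{Q'})$ is at most $2$ and has mean at least $\gamma-2\eta$. Hence it is at least $\gamma-3\eta$ with probability at least $\eta/2$. Among the pairs with this property there is therefore one, $(Q_+,Q_-)$, for which the variables $R_e=p_e^{+,Q_+}p_e^{-,Q_-}\in[0,1]$ satisfy $\frac1J\sum_e\E R_e\ge\beta$. Put $(a_s,b_s)=(a_{Q_s},b_{Q_s})$.

By Jensen's inequality, $\E(\frac1J\sum_eR_e)^d\ge\beta^d$. In the expansion, the terms with a repeated index contribute at most $d^2/J$. So there are $e_1<\dots<e_d$ with
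\begin{equation}\label{eq:prod}
\E[R_{e_1}\cdots R_{e_d}]\ge\beta^d/2 .
\end{equation}

\emph{Step 4: branching.} List the nodes of $\mathcal T$ so that each node precedes its left subtree, which precedes its right subtree. Assign $e_1,\dots,e_d$ to them in this order. For a node $\nu$, write $e_\nu$ for its index, $(i_\nu,j_\nu,k_\nu)$ for the corresponding triple and, if $\nu$ is internal, $s_\nu$ for its sign.

A particle starts at the root and draws successively smaller atoms of $\F_1,\F_2,\dots$ with their conditional probabilities. When the particle at an internal node $\nu$ has drawn its atom of time $i_\nu^{s_\nu}$, it is replaced by two particles at the children, which continue independently. In the end each leaf $u$ has a point $\omega_u$. Set
\[
x_u=f_{2i_u}(\omega_u),\qquad w_u=f^*_{2i_u}(\omega_u).
\]

Let $u$ be to the left of $v$, with last common ancestor $\nu$. The pair $(\omega_u,\omega_v)$ has the law used in Step 2 for $i_\nu$ and $s_\nu$, and
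\begin{equation}\label{eq:entry}
(\ip{x_u}{w_v},\ip{x_v}{w_u})=Z^{s_\nu}_{i_\nu i_ui_v}(\omega_u,\omega_v).
\end{equation}
The variable $Z_\nu=Z^{s_\nu}_{i_\nu j_\nu k_\nu}(\omega_u,\omega_v)$ does not depend on the choice of $u,v$, because no further splitting occurs until after time $2k_\nu$. By (\ref{eq:stab}) and Chebyshev's inequality, outside an event of probability at most $d^2\xi^2/\eta^2$ every pair (\ref{eq:entry}) is within $\eta$ of the corresponding $Z_\nu$.

It remains to estimate the probability that all the events $E_\nu=\{Z_\nu\in Q_{s_\nu}\}$ occur. Let $l$ be the element of $I$ preceding $i_\nu$. The history up to time $2l$ determines the events of all earlier nodes. It also determines all the $p_e^{s,Q}$, since the particles share their atom of $\F_{2l_0}$. Given this history, $E_\nu$ has probability $p^{s_\nu,Q_{s_\nu}}_{li_\nu j_\nu k_\nu}(\omega_u)$, where $u$ is any leaf below $\nu$. By (\ref{eq:stab}), this is within $\xi$ of $p_{e_\nu}^{s_\nu,Q_{s_\nu}}$ in $L^1$. Replacing the events one at a time, from the last to the first, and using (\ref{eq:prod}), we obtain
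\[
\PP\Big(\bigcap_{\nu\text{ internal}}E_\nu\Big)\ge\E\prod_{\nu\text{ internal}}p_{e_\nu}^{s_\nu,Q_{s_\nu}}-d\xi\ge\beta^d/2-d\xi .
\]
By (\ref{eq:param}), some outcome lies in every $E_\nu$ and outside the exceptional event. It has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
We first show that
\begin{equation}\label{eq:tk}
\tau_r(X)\le\kappa(\lambda)\quad\text{for every weight }\lambda\in\R_+^r .
\end{equation}
Take an $(r,m)$-tree in $H_\gamma$, with $h_u$ given by $(w_u,c_u)$. Let $u$ be a uniform leaf, and let $f_t$ be the conditional expectation of $x_u$ given the first $t-1$ letters of $u$. Then $f_t$ is an average of points $x_v$, of which a proportion at least $1-1/m$ have $|u\wedge v|=t-1$. Thus $\sigma_t(\ip{f_t}{w_u}-c_u)\ge\gamma/2-3/m$. Summing with the coefficients $\lambda_t$ gives $\kappa(\lambda)\ge\gamma-6/m$, and (\ref{eq:tk}) follows. The choice $r=2n$, $\lambda_t=1/n$ gives the right inequality in (\ref{eq:alpha}).

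For the left one, fix $r,m\ge2$ and $0<3\eta<\gamma<\alpha(X)$. In the tree of words over $[m]$ of length at most $r$, give the sign $(-1)^\ell$ to the words of length $\ell<r$. Replace each internal node by a binary tree with $m$ exits whose $m-1$ internal nodes have that same sign. Let $\mathcal T$ have a root of sign $+$, with the resulting tree on its left and its mirror image on its right, and apply Lemma \ref{lem:ramsey}.

Each $u\in[m]^r$ corresponds to two leaves of $\mathcal T$. Let $\tilde x_u$ and $\tilde w_u$ be the averages of their vectors and of their functionals. Distinct words $u,v$ appear in opposite orders in the two halves, so
\[
\Big|\ip{\tilde x_v}{\tilde w_u}-\tfrac14(a_s+b_s+a_++b_+)\Big|\le2\eta,\qquad s=(-1)^{|u\wedge v|}.
\]
The values with $s=+$ exceed those with $s=-$ by at least $\gamma/2-6\eta$. For small $\eta$, the points $\tilde x_{u1}$ and functionals $\tilde w_{u2}$, $u\in[m]^{r-1}$, thus give an $(r,m)$-tree in $H_{\gamma/2-6\eta}$. Hence $\tau_r(X)\ge\alpha(X)/2$. This proves (\ref{eq:alpha}) and the equivalence of (iii) and (iv).

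If (iv) holds, then $\tau_r(X)<2$ for some $r$. As in the proof of Theorem \ref{thm:banach}, $X$ and $X^*$ have nontrivial type, and Lemma \ref{lem:svm} gives (i). The midpoint hyperplane with $\epsilon=\gamma/4$ shows that (i) implies (ii). Finally, a protocol as in (ii), followed by two checking messages, solves $\sep$ for $H_\gamma$. Theorem \ref{thm:banach} then gives $\tau_r(X)\le\gamma$ for some $r$. Hence (ii) implies (iii).
\end{proof}

\begin{remark}
In $\ell_2$ the threshold is exactly $\tau_r=1/(r-1)$. For $\lambda=(1,2,\dots,2,1)/(r-1)$ we have $\sum_t\sigma_t\lambda_tf_t=\frac1{r-1}\sum_{t\ge2}\sigma_t(f_t-f_{t-1})$, so orthogonality and (\ref{eq:tk}) give the upper bound. For the lower bound take orthonormal vectors $e_y$ indexed by words, and put
\[
x_u=(r-1)^{-1/2}\sum_y e_y,\qquad w_u=(r-1)^{-1/2}\sum_y(-1)^{|y|}e_y,
\]
where $y$ runs over the nonempty prefixes of $u$. Then $\ip{x_v}{w_u}$ is $0$ when $|u\wedge v|$ is even and $-1/(r-1)$ when it is odd.
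\end{remark}

\begin{remark}
Superreflexive spaces satisfy (iv). Indeed, by Pisier's theorem \cite{P}, $\sum_t\E\|f_t-f_{t-1}\|^p$ is uniformly bounded over $B$-valued martingales for some $p<\infty$. The converse is close to a question of Wenzel \cite{W} and is not addressed here. Reflexivity and smoothness, which suffice for the equilibrium theorem of \cite{SC}, do not imply (iv). The $\ell_2$-sum of the spaces $\ell^n_{1+1/n}$ has both properties and contains the $\ell_1^n$ almost isometrically, so its $\tau_r$ all equal $2$.
\end{remark}

\section{The case of nontrivial type}\label{sec:type}

Linear classification is statistically learnable at every margin exactly when $X$ has nontrivial type \cite{MS,ALMW}. Bounded communication is a strictly stronger requirement.

\begin{theorem}
There is a Banach space $X$ of type $q$ for every $q<2$ such that $\tau_r(X)\ge1/9$ for all $r$.
\end{theorem}
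\begin{proof}
We iterate a construction of Pisier and Xu \cite{PX}, and include a version of their type estimate for completeness. For a finitely supported sequence $x$ in a Banach space $E$, put
\[
K_l(x)=\sup_{t_0\le\dots\le t_{2^l}}\sum_{i=1}^{2^l}\|x(t_i)-x(t_{i-1})\|,\qquad\|x\|^2=\sum_{l\ge0}2^{-l}K_l(x)^2 .
\]
Let $A(E)$ be the completion and let $X=A(A(\R))$. Since $\|x\|_\infty\le K_0(x)\le\|x\|$, the evaluations at points of $\mathbb N^2$ belong to $B^*$. A function $\mathrm{sign}(\cdot-a)$ truncated to $[0,n]$ has total variation at most $3$, and hence norm at most $3\sqrt2$ in $A(\R)$. A tensor product of two such functions has norm at most $18$ in $X$. Divide the functions of Remark \ref{rem:xor}, so truncated, by $18$ and pair them with evaluations. As (\ref{eq:tree}) is symmetric in $u$ and $v$, this gives $\tau_r(X)\ge1/9$.

It remains to prove that $A(E)$ has type $q\in(1,2)$ whenever $E$ does. The constants in $\lesssim$ depend only on the exponents and on the type constant of $E$. We use two facts, valid for any target space.

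\emph{Decomposition.} Every finitely supported $x$ is a finite sum $\sum_jx^j$, where $x^j$ is finitely supported, has fewer than $3\cdot2^j$ jumps, and $\sum_j2^j\|x^j\|_\infty^2\le4\|x\|^2$. To see this, let $\delta_j=2^{-j}K_j(x)$, which decreases to $0$. Define $y^j$ by scanning from right to left, starting with the value $0$, and resetting to the current value of $x$ whenever the error exceeds $\delta_j$. There are fewer than $2^j$ resets, $y^0=0$, and $y^j=x$ for large $j$. Then $x^j=y^{j+1}-y^j$ has $\|x^j\|_\infty\le2\delta_j$.

\emph{Recombination.} Let $V_p(x)$ be the supremum of the $\ell_p$-norm of the increments of $x$ along increasing sequences. Suppose that $x=\sum_jx^j$ and that $V_p(x^j)\lesssim2^{j/p}b_j$ for $p=p_0$ and $p=p_1$, where $1\le p_0<2<p_1\le\infty$. Then $\|x\|^2\lesssim\sum_j2^jb_j^2$. Indeed, H\"older's inequality gives
\[
2^{-l/2}K_l(x^j)\lesssim2^{(l-j)(1/2-1/p)}\,2^{j/2}b_j .
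\]
Use $p_0$ for $l\ge j$ and $p_1$ for $l<j$, and apply Young's convolution inequality.

Now take finitely supported $x_1,\dots,x_n$ and view $\mathbf x=(x_i)_i$ as a sequence in $\ell_q^n(E)$. Decompose each $x_i$. The sequences $(x_i^j)_i$ satisfy the recombination hypothesis with $p_0=q$, $p_1=\infty$ and $b_j=(\sum_i\|x_i^j\|_\infty^q)^{1/q}$. With Minkowski's inequality this yields $\|\mathbf x\|\lesssim(\sum_i\|x_i\|^q)^{1/q}$.

Next decompose $\mathbf x$ itself as $\sum_j\mathbf z^j$. Let $e_{j,1},e_{j,2},\dots$ be the values of $\mathbf z^j$ on its at most $3\cdot2^j$ intervals of constancy. Let $R_\varepsilon:\ell_q^n(E)\to E$ be the sum of the coordinates with signs $\varepsilon_i$. The sequences $R_\varepsilon\mathbf z^j$ satisfy the recombination hypothesis with $p_0=1$, $p_1=4$ and $b_j=(2^{-j}\sum_i\|R_\varepsilon e_{j,i}\|^4)^{1/4}$. The type of $E$ and Kahane's inequality give $\E b_j^2\lesssim\|\mathbf z^j\|_\infty^2$. Therefore
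\[
\E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\lesssim\sum_j2^j\|\mathbf z^j\|_\infty^2\lesssim\|\mathbf x\|^2\lesssim\Big(\sum_i\|x_i\|^q\Big)^{2/q}.\qedhere
\]
\end{proof}

\section{Conclusion}

Alternating trees play for bounded communication the role that shattered sets play for statistical learning. Their depth measures the number of messages and their branching measures the size of the messages. In Banach spaces they determine when the equilibrium of the nearest point game can be approached without pooling the data. Moreover, if some classifier can be found at every margin, then so can a nearly optimal robust hyperplane. The protocols come from a compactness argument, and we make no claim about their running time or about differential privacy. The boundary case $\gamma=\tau_r(X)$ and the optimal constant in (\ref{eq:alpha}) are left open.

\end{document}
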